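# On the Adaptivity Gap in Two-Stage Robust Packing: A Short Greedy Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Awasthi, Goyal and Lu on static solutions for two-stage robust packing problems. The objective and the uncertain $m\times n$ constraint matrix are non-negative, and the uncertainty set is compact, convex, *column-wise* and *constraint-wise*. We show that the adjustable optimum is at most $2(1+\ln n)(1+\ln\min(n,\Gamma))$ times the static optimum. Here $\Gamma$ measures the spread of the upper bounds on the uncertain coefficients, after the second-stage objective has been normalized as in the original proof. This implies their bound of $O(\log n\cdot\min(\log\Gamma,\log(m+n)))$ and removes its dependence on $m$. The proof builds a bad scenario by a single greedy procedure and uses no external result, not even strong LP duality. We also give instances showing that the bound is tight up to a constant factor, and that it fails if $\Gamma$ is measured without the normalization.

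## 1 Introduction

Decisions under uncertainty are often made in two stages: some are fixed in advance, and the rest can wait until the data are known. Robust optimization evaluates such decisions by their worst outcome over a set of scenarios (see Ben-Tal et al. [2]). Planning for the second stage can be computationally hard, so it is useful to know how much is lost by fixing everything in advance.

We study this question for the adjustable robust packing problem

$$
z_{\mathsf{AR}}=\max_{x\ge 0}\Big(c^Tx+\min_{B\in\mathcal U}\ \max_{y\ge 0}\{d^Ty \mid Ax+By\le h\}\Big), \tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$, $h\in\mathbb R^m$, $c,d\in\mathbb R^n_+$ and $\mathcal U\subseteq\mathbb R_+^{m\times n}$. In the static problem, one vector $y$ must serve all scenarios:

$$
z_{\mathsf{Rob}}=\max_{x,y\ge 0}\{c^Tx+d^Ty \mid Ax+By\le h,\ \forall B\in\mathcal U\}. \tag{1.2}
$$

We assume that the problems are feasible, and read max and min as sup and inf when they are not attained. The ratio $z_{\mathsf{AR}}/z_{\mathsf{Rob}}$ is the *adaptivity gap*.

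Static solutions go back to Soyster [13]. Bertsimas et al. [3] bound the adaptivity gap by a measure of non-convexity and show that it can be as large as $m$ for general convex sets. Awasthi, Goyal and Lu [1] obtain a much smaller bound for *column-wise and constraint-wise* sets,

$$
\mathcal U=\{B\in\mathbb R_+^{m\times n}\mid Be_j\in C_j\ \ \forall j\in[n],\quad B^Te_i\in R_i\ \ \forall i\in[m]\}. \tag{1.3}
$$

Here the sets $C_j\subseteq\mathbb R^m_+$ and $R_i\subseteq\mathbb R^n_+$ are nonempty, compact, convex and *down-monotone*, meaning that with any $b$ they contain every $b'$ with $0\le b'\le b$. We write $e_j$ for a standard unit vector and $e$ for the all-ones vector.

The main theorem of [1], Theorem 6.1, bounds the gap for these sets by $O(\log n\cdot\min(\log\Gamma,\log(m+n)))$, with $\Gamma$ as discussed below. Later work includes bounds in terms of shrinkage factors of the uncertainty set (Bertsimas et al. [4]) and rounding methods for uncertain right-hand sides (El Housni et al. [7]). We know of no proof of the theorem other than the one in [1]. Our numbering and comments refer to the July 2015 version of that paper.

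**The parameter $\Gamma$.** Let $\hat B_{ij}=\max\{B_{ij}\mid B\in\mathcal U\}$, and let $\Gamma_0$ be twice the ratio between the largest and smallest nonzero entries of $\hat B$. This is the quantity defined in [1, (4.1)]. The proof there uses it after rescaling $\mathcal U$ so that $d$ and the second-stage right-hand side both equal $e$. We make the normalization explicit and define

$$
\Gamma=2\max\left\{\frac{\hat B_{ij}/d_j}{\hat B_{ik}/d_k}\ \middle|\ i\in[m],\ j,k\in[n],\ \ \hat B_{ij},\hat B_{ik},d_j,d_k>0\right\}, \tag{1.4}
$$

with $\Gamma=2$ if there are no such indices. This definition compares only entries in a common row. Hence $\Gamma\le\Gamma_0$ once $d=e$, however the rows are scaled.

### 1.1 Our Contributions.

**A Short Proof of the Adaptivity Gap Bound.** We prove the following theorem.

**Theorem 1.1.** *Let $c,d\ge0$, let $\mathcal U$ be a column-wise and constraint-wise set as in* (1.3)*, and let $\Gamma$ be as in* (1.4)*. Then*

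$$
z_{\mathsf{AR}}\le 2\,(1+\ln n)\,\big(1+\ln\min(n,\Gamma)\big)\cdot z_{\mathsf{Rob}}.
$$

*In particular, for $n\ge2$ the adaptivity gap is $O(\log n\cdot\min(\log\Gamma,\log(m+n)))$.*

The idea is to let the static problem guide the adversary. Raise the variables of the columns not yet covered at a common rate, until some row of some scenario becomes tight. Keep a piece of that row which is compatible with the column sets, use it to cover columns, and repeat. Taking the piece costs one logarithm and repeating costs the other.

The reduction to one stage and the view of the adversary's task as a covering problem are due to [1]. Our two estimates adapt classical arguments. The first compares a sum with its best single threshold, as in the bound on single-price revenue of Goldberg et al. [8]. The second is the harmonic charging argument for greedy set cover of Johnson [9], Lovász [10] and Chvátal [5] (see also Stein [11]), which Dobson [6] extends to partial coverage.

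**Tightness and the Role of Normalization.** We give full-dimensional sets of the form (1.3) with gap $\Omega(\log n\cdot\log\Gamma)$, for $\Gamma$ ranging from a constant to a fixed power of $n$. The worst gap over the class (1.3) is therefore $\Theta(\log^2 n)$; the lower bound in [1] is $\Omega(\log n)$. All these instances have $\Gamma_0=2$, so Theorem 1.1 would be false for general $d$ with $\Gamma_0$ in place of $\Gamma$. The proof of Theorem 1.1 does not depend on them.

**Outline.** Section 2 contains the whole proof of Theorem 1.1. Section 3 describes the worst case instances, which are analyzed in Appendix A. Section 4 compares our proof with the original one.

## 2 Adaptivity Gap for Column-wise and Constraint-wise Sets.

In this section, we first bound the gap when there is no first-stage decision and $d=e$, and then deduce Theorem 1.1. Throughout, let

$$
L=1+\ln\min(n,\Gamma).
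$$

### 2.1 One-stage Problems

**Theorem 2.1.** *Let $\mathcal U$ be as in* (1.3)*, $d=e$ and $r\in\mathbb R^m_+$. Suppose that the static value*

$$
z=\max_{y\ge0}\{e^Ty\mid By\le r,\ \forall B\in\mathcal U\}
$$

*is finite. Then there is a matrix $B\in\mathcal U$ such that every $y\ge0$ with $By\le r$ satisfies $e^Ty\le 2(1+\ln n)Lz$.*

Let $P_i\subseteq R_i$ be the set of $i$-th rows of matrices in $\mathcal U$. It is compact and down-monotone. Call $p\in P_i$ *flat* (for row $i$) if

$$
\|p\|_\infty\le\hat B_{ij}\quad\text{whenever } p_j>0.
$$

Since $C_j$ is down-monotone, a flat vector satisfies

$$
\|p\|_\infty\, e_i\in C_j\quad\text{whenever } p_j>0. \tag{2.1}
$$

We first show that every row has a large flat piece.

**Lemma 2.2.** *For every $b\in P_i$, there is a flat vector $p\le b$ with $e^Tb\le L\,e^Tp$.*

*Proof.* Assume $b\ne0$. The flat vectors below $b$ are the solutions of $0\le p\le b$ and $p_j(\|p\|_\infty-\hat B_{ij})\le0$ for all $j$, so they form a compact set. Let $F$ be the maximum of $e^Tp$ over this set.

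For $a>0$, the vector equal to $a$ on $\{j\mid b_j\ge a\}$ and to zero elsewhere is flat and lies below $b$. Hence $|\{j\mid b_j\ge a\}|\le F/a$. With $\omega=\|b\|_\infty$ and $\alpha=\omega/\min(n,\Gamma)$, we get

$$
e^Tb=\sum_{j}\min(b_j,\alpha)+\int_\alpha^\omega|\{j\mid b_j\ge a\}|\,da\ \le\ \sum_j\min(b_j,\alpha)+F\ln\min(n,\Gamma).
$$

It remains to bound the last sum by $F$. If $n\le\Gamma$, it is at most $n\alpha=\omega$, and $\omega\le F$ by taking $a=\omega$ above. Otherwise, $\alpha=\omega/\Gamma$ is at most every nonzero entry in row $i$ of $\hat B$. The vector $(\min(b_j,\alpha))_j$ is then flat, so its sum is at most $F$. □

Next, we use the static problem to find a cheap flat vector on any given set of columns.

**Lemma 2.3.** *For every nonempty $J\subseteq[n]$, there are a row $i$ and a nonzero flat vector $p\in P_i$, supported in $J$, such that*

$$
r_i\le\frac{Lz}{|J|}\,e^Tp .
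$$

*Proof.* Let $\sigma_i=\max_{b\in P_i}\sum_{j\in J}b_j$. The vector equal to $\tau\ge0$ on $J$ and to zero elsewhere is a static solution exactly when $\tau\sigma_i\le r_i$ for all $i$, and in that case $\tau\le z/|J|$. For the largest such $\tau$, some row $i$ has $\sigma_i>0$ and $r_i=\tau\sigma_i\le z\sigma_i/|J|$. Take $b\in P_i$ attaining $\sigma_i$, set its entries outside $J$ to zero, and apply Lemma 2.2. □

**Proof of Theorem 2.1.** We maintain a vector $v\in\mathbb R^m_+$ and a matrix $W\in\mathbb R_+^{m\times n}$, both initially zero. Let $w_j$ be the sum of column $j$ of $W$, and let $J=\{j\mid w_j<1\}$ be the set of uncovered columns. While $J\neq\emptyset$, perform the following step.

> Take $i$ and $p$ from Lemma 2.3 and let $t=1/\|p\|_\infty$. Add $t$ to $v_i$, and add $tp$ to row $i$ of $W$.

A step changes $w_j$ only for $j\in J$. It raises each of these by at most $1$, and at least one of them by exactly $1$. So the procedure stops within $n$ steps, with $1\le w_j<2$ for all $j$.

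*The cost.* Number the columns in the reverse of the order in which they leave $J$, breaking ties arbitrarily. Then $|J|\ge j$ whenever $j\in J$. By Lemma 2.3, a step raises $r^Tv$ by

$$
t\,r_i\le Lz\sum_{j\in J}\frac{tp_j}{|J|}\le Lz\sum_{j=1}^n\frac{tp_j}{j}.
$$

Since $tp_j$ is the increase in $w_j$, summing over the steps gives

$$
r^Tv\le Lz\sum_{j=1}^n\frac{w_j}{j}\le 2(1+\ln n)Lz. \tag{2.2}
$$

*The scenario.* Using the final values, let

$$
B_{ij}=\frac{W_{ij}}{v_i\,w_j},
$$

with $B_{ij}=0$ if $v_i=0$. Then $B^Tv=e$. We check that $B\in\mathcal U$.

- If $v_i>0$, row $i$ of $W$ divided by $v_i$ is a convex combination of the vectors $p$ chosen for that row, so it lies in $R_i$. Since all $w_j\ge1$, row $i$ of $B$ also lies in $R_i$. If $v_i=0$, that row is $0\in R_i$.
- Column $j$ of $B$ is a convex combination of the vectors $e_i/v_i$ with $W_{ij}>0$, with weights $W_{ij}/w_j$. For each such $i$, some step chose row $i$ and a vector $p$ with $p_j>0$. Hence $1/v_i\le\|p\|_\infty$, and $e_i/v_i\in C_j$ by (2.1). So the column lies in $C_j$.

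Finally, if $By\le r$, then $e^Ty=v^TBy\le v^Tr$, and (2.2) completes the proof. □

### 2.2 Two-stage Problems

**Proof of Theorem 1.1.** If $d_j=0$, we can set $y_j=0$ in both problems at no loss. Deleting column $j$ preserves the form (1.3) by down-monotonicity, and does not increase the claimed factor. If no column remains, then $z_{\mathsf{AR}}=z_{\mathsf{Rob}}\ge0$. Otherwise, replace each $y_j$ by $d_jy_j$ and divide column $j$ by $d_j$. This preserves both optimal values, the form (1.3) and $\Gamma$. We may therefore assume $d=e$.

In either problem, $x\ge0$ is feasible exactly when $r=h-Ax\ge0$. Fix such an $x$, let $z$ be the static value for this $r$, and let $\rho=2(1+\ln n)L\ge1$. If $z=\infty$, then $z_{\mathsf{Rob}}=\infty$ and we are done. Otherwise, by Theorem 2.1, the value of $x$ in (1.1) is at most

$$
c^Tx+\rho z\le\rho\,(c^Tx+z)\le\rho\, z_{\mathsf{Rob}},
$$

where we used $c^Tx\ge0$. Taking the supremum over $x$ proves the theorem. □

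## 3 Worst Case Instances.

In this section, we show that the product of the two logarithms in Theorem 1.1 is necessary. We superimpose, at several scales, the standard integrality gap example for set cover over $\mathbb F_2^q$ (see Vazirani [12, Chapter 13]).

**Family of Examples.** Fix integers $q\ge2$ and $0\le K\le q$, and let $N=q(K+1)2^K$. Index the rows by $\mathbb F_2^q\times[2^K]$. For each *level* $k=0,\dots,K$, partition $[2^K]$ into $2^k$ blocks of equal size. For each block $I$ of level $k$ and each nonzero $\eta\in\mathbb F_2^q$, create $N$ columns $j$ with

$$
S_j=\{\xi\in\mathbb F_2^q\mid\langle\eta,\xi\rangle=1\}\times I,\qquad d_j=\frac{|S_j|}{m}=2^{-k-1}.
$$

Let $A=0$, $c=0$, $h=e$ and

$$
\mathcal U=\Big\{B\ge0\ \Big|\ \sum_{i}B_{ij}\le1\ \ \forall j,\quad\sum_{j:\,i\notin S_j}B_{ij}\le1\ \ \forall i\Big\}.
$$

This set has the form (1.3), with the row sets taken inside $[0,1]^n$. It contains every matrix $e_ie_j^T$, so it is full-dimensional and $\hat B_{ij}=1$ for all $i,j$. Thus $\Gamma_0=2$ and $\Gamma=2^{K+1}$. Also, $m=2^{q+K}$ and $n=N(2^q-1)(2^{K+1}-1)$, so $\log m$ and $\log n$ are both $\Theta(q)$.

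**Lemma 3.1.** *For these instances, $0<z_{\mathsf{Rob}}\le1$ and $z_{\mathsf{AR}}\ge q(K+1)/8$. Hence their adaptivity gap is $\Omega(\log n\cdot\log\Gamma)$.*

The proof is in Appendix A. For $K=q$, the gap is $\Omega(\log^2n)$ although $\Gamma_0=2$. Theorem 6.1 of [1] must therefore be read with its parameter measured after the normalization $d=e$, and Theorem 1.1 implies it in that form.

**Remark 3.2.** For full-dimensional sets with only column constraints, the bound $O(\log n\cdot\log\Gamma_0)$ does hold for every $d\ge0$, and it follows from Theorem 1.1. In this case all $\hat B_{ij}$ are positive, and the static constraints are $Ax+\hat By\le h$. Assume $d\neq0$, let $d_k=\max_jd_j$, and replace $d$ by $d'=d+(d_k/\Gamma_0)e$. This does not decrease $z_{\mathsf{AR}}$, and it gives $\Gamma\le\Gamma_0(\Gamma_0+1)$.

If $(x,y)$ is a static solution, then so is $(x,(e^Ty/\Gamma_0)e_k)$, because $\hat B_{ik}/\Gamma_0\le\hat B_{ij}$. Their values under $d$ sum to at least $c^Tx+(d')^Ty$. So the replacement at most doubles $z_{\mathsf{Rob}}$, and the bound follows.

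## 4 Comparison with the Original Proof.

The proof in [1] starts with column-wise sets. It reduces them to products of simplices using Soyster's reformulation, and establishes the structure of an optimal dual solution. It then discretizes that solution to obtain a weighted set cover instance, invokes the integrality gap of set cover, and converts a dual solution of the relaxation into a static solution. This gives the bound in terms of $\Gamma$. A second discretization, which treats very large and very small entries separately, gives the bound in terms of $m+n$. Row constraints are added afterwards, through two auxiliary uncertainty sets and the optimality of static solutions for constraint-wise sets.

Three changes remove these steps.

1. The greedy procedure is compared directly with the static value, by testing vectors that are constant on $J$. No optimal adversary, integer program or relaxation has to be analyzed.
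2. The two bounds differ only in the lower limit of one integral, so the two discretizations are replaced by Lemma 2.2.
3. The rows and the columns of the scenario are both controlled by convex combinations. Row constraints therefore need no separate reduction, and $\Gamma$ always refers to the given set rather than to an auxiliary one.

## 5 Conclusion.

For two-stage robust packing with non-negative objective and column-wise and constraint-wise uncertainty, one threshold estimate and one greedy procedure bound the adaptivity gap by $2(1+\ln n)(1+\ln\min(n,\Gamma))$, where $\Gamma$ is normalized by the objective. This recovers the approximation theorem of [1] with an explicit constant and no dependence on $m$, and the instances of Section 3 match it up to a constant factor. We have not revisited the hardness results of [1] or its extension to uncertain objectives.

## A Proof of Lemma 3.1.

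For each $i$, the set $\mathcal U$ contains the matrix whose row $i$ is the indicator of $\{j\mid i\in S_j\}$ and whose other rows are zero. So every static solution satisfies $\sum_{j:\,i\in S_j}y_j\le1$ for all $i$. Averaging over $i$ gives $d^Ty\le1$. Since $y=e_1$ is feasible, we have $0<z_{\mathsf{Rob}}\le1$.

Suppose that $z_{\mathsf{AR}}<q(K+1)/8$. By LP duality, there are $B\in\mathcal U$ and $v\ge0$ with

$$
B^Tv\ge d\qquad\text{and}\qquad V:=e^Tv<q(K+1)/8.
$$

Fix a block $I$ of level $k$ and a nonzero $\eta$, and let $S$ be the corresponding set of rows. Sum the inequalities $(B^Tv)_j\ge d_j$ over the $N$ columns created for this pair. Using the column constraints for the rows in $S$ and the row constraints for the others, we obtain

$$
N\,2^{-k-1}\le N\max_{i\in S}v_i+V.
$$

Since $V/N<2^{-K-3}$, some $i\in S$ has $v_i\ge2^{-k-2}$.

It follows that no nonzero $\eta$ is orthogonal to all of

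$$
\{\xi\in\mathbb F_2^q\mid v_{(\xi,l)}\ge2^{-k-2}\text{ for some }l\in I\}.
$$

This set therefore spans $\mathbb F_2^q$ and has at least $q$ elements. Level $k$ has $2^k$ disjoint blocks, so at least $q2^k$ rows satisfy $v_i\ge2^{-k-2}$. Integrating over the disjoint intervals $(2^{-k-3},2^{-k-2}]$ gives

$$
V=\int_0^\infty|\{i\mid v_i\ge a\}|\,da\ \ge\ \sum_{k=0}^K2^{-k-3}\,q\,2^k=\frac{q(K+1)}{8},
$$

a contradiction. □
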